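# Runtime Analysis of Accuracy-Based Fitness on Learning Classifier Systems: A Superpolynomial Barrier and Its Removal

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The XCS classifier system is expected to reach accurate rules through small improvements of poor ones. Sugawara and Nakata suggested that this process stalls on large multiplexers because poor rules take many updates to rank. We prove that it stalls even when the ranking is exact and free. We analyze a finite-population model of XCS with a niche genetic algorithm and roulette-wheel selection. On the $d$-bit multiplexer, with the standard accuracy function and mutation rate $O(1/d)$, every rule stays within $d^{-2/3}$ of 50% accuracy for $d^{\Omega(\log d)}$ steps with high probability. This holds for every population size of at least $d$, every crossover rate, and every accuracy exponent $\nu\le d$, with or without fitness sharing. The bound is tight up to the constant in the exponent. We then replace the accuracy function by a linear function of the prediction error. With suitable parameters, the same system now evolves the optimal rule set and classifies every input correctly in polynomial time, even when all rule-variables are learned from random rewards. Both accuracy functions prefer better rules. The gap is caused by their shapes near 50% accuracy.

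**INDEX TERMS** Accuracy-based fitness, learning classifier system, multiplexer, runtime analysis.

## I. INTRODUCTION

Learning classifier systems (LCSs) evolve a population of rules, each of which predicts the reward on a part of the input space. The most studied LCS is XCS [1], [2]. It derives the fitness of a rule from its prediction error and selects parents only among rules that match the current input.

The standard benchmark for XCS is the multiplexer, and two hypotheses grew out of experiments on it. Kovacs proposed that XCS evolves a complete, accurate, and minimal rule set [3]. Wilson proposed that the effort is polynomial in the size of that set [4]. Large multiplexers have nevertheless proved difficult. The relevant earlier work falls into three groups.

- **Reliability of the fitness.** Nakata and Browne derived settings that separate accurate from inaccurate rules [5]. Sugawara and Nakata showed, under an expected-reward approximation and without fitness sharing, that better rules obtain higher fitness after finitely many updates [6]. They found this number to be largest near 50% accuracy and suggested that it hinders the stepwise improvement of rules.

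- **Evolutionary pressures.** Butz et al. modeled the set pressure, which favors general rules because they match more often [7]. Facetwise models give polynomial estimates of population size and learning time, assuming that fitness guides each specialization [8], [9]. Weak fitness guidance and the weakness of proportionate selection have been studied through experiments and approximate models [10]–[12].

- **Other perspectives.** Ioannides et al. reported Boolean functions on which XCS fails empirically [13]. Shiraishi et al. proved a universal approximation theorem for an LCS [14], which concerns representation rather than search. In function optimization, proportionate selection is known to be inefficient unless the fitness is suitably scaled [15].

To our knowledge, no proof determines whether the niche genetic algorithm (GA) of XCS solves the multiplexer in polynomial time. We study this question in a stochastic finite-population model and obtain three results.

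1. With the standard accuracy function, the population remains at chance level for $d^{\Omega(\log d)}$ steps, even with exact fitness values (Theorem 1).
2. For any target and any positive accuracy function, a suitably configured population spends almost all of its time in states that no nearby rule can invade (Theorem 2). This gives a matching $d^{O(\log d)}$ upper bound (Corollary 1).
3. With the linear accuracy function $1-\epsilon/500$, the optimal rule set evolves in polynomial time (Theorems 3 and 4).

Thus, within the model, the accuracy function decides whether the behavior predicted by Wilson and Kovacs occurs.

The logarithmic potential in Theorem 2 is the objective of Cover's log-optimal portfolio algorithm [16]. Potential arguments for noisy selection also appear in [17]. Lemma 5 traces sets of positions back through crossover, in the spirit of ancestral recombination graphs [18].

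Section II describes the system and the problem. Section III states the assumptions and proves the results. Section IV discusses their scope, and Section V concludes.

## II. XCS AND THE MULTIPLEXER PROBLEM

### A. XCS FRAMEWORK

#### 1) RULE FORMAT

A condition $C\in\{0,1,\#\}^d$ is identified with the subcube of inputs that it matches. Let $S(C)$ be its set of specified positions, $s(C)=|S(C)|$, and $v(C)=2^{-s(C)}$. The all-# condition is denoted by $\top$.

In binary classification, the reward of one action determines that of the other. We therefore use one action, whose reward $r$ is 1000 on class 1 and 0 on class 0, and identify a rule with its condition. Let $\phi(C)$ be the fraction of $C$ in class 1, and let $m(C)=|2\phi(C)-1|$. A rule is *accurate* if $m(C)=1$.

A matching rule updates its prediction and prediction error by

$$p_n=p_{n-1}+\beta(r-p_{n-1}),\qquad \epsilon_n=\epsilon_{n-1}+\beta(|r-p_{n-1}|-\epsilon_{n-1}).\tag{1}$$

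These estimate $1000\phi$ and $\epsilon=2000\phi(1-\phi)=500(1-m^2)$. We compare the standard accuracy function with a linear one:

$$\kappa^{\rm std}=\begin{cases}1&\text{if }\epsilon<\epsilon_0,\\ \alpha(\epsilon/\epsilon_0)^{-\nu}&\text{otherwise,}\end{cases}\qquad \kappa^{\rm lin}=\max\{1-\epsilon/500,\ \kappa_{\min}\}.\tag{2}$$

Apart from the small floor $\kappa_{\min}$, the exact value of $\kappa^{\rm lin}$ is $m^2$.

#### 2) MECHANISM

The population consists of $N$ copies of rules (microclassifiers), initially all equal to $\top$. Each copy has a fitness and a deletion vote. One *step* is as follows.

1. Draw an input $x$. With probability $\delta$, or if no rule matches $x$, covering produces the offspring $\top$, and the step continues at item 4.
2. Independently select two parents among the copies matching $x$, in proportion to fitness. With probability $\chi$, form an offspring by uniform crossover. Otherwise, copy the first parent.
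3. Independently with probability $\mu$, toggle each position $i$ of the offspring between # and $x_i$.
4. The offspring replaces an old copy, drawn independently in proportion to the deletion votes.

Ordinary covering is the case $\delta=0$. The system outputs class 1 when the fitness-weighted mean prediction of the matching copies exceeds 500.

Let $q(C)$ be the frequency of $C$ in the population and $o(C)$ the probability that the next offspring is $C$. We write $q(f)$ and $o(f)$ for the corresponding means of a function $f$. Put

$$W(x)=\sum_C q(C)\kappa(C)1_C(x).$$

We consider two schemes.

- In the **absolute scheme**, a copy of $C$ has fitness $\kappa(C)$, as in [6], and deletion is uniform.
- In the **shared scheme**, its fitness is its mean relative accuracy $\kappa(C)\,\mathbb E[1/(NW)\mid C]$. Its vote is the mean number of copies matching an input of $C$. As in [2], the vote may be raised if the fitness is below one tenth of the population mean.

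### B. MULTIPLEXER PROBLEM

The input has $d=k+2^k$ bits. The $k$ address bits select one of the $2^k$ data bits, whose value is the class. We identify each address with the data position that it selects. The optimal rule set $\mathcal O$ consists of the $2^{k+1}$ conditions that specify exactly an address and its data bit.

Suppose that $C$ leaves $h$ address bits unspecified, so that $2^h$ addresses are *reachable*. A specified data bit is *relevant* if its address is reachable, and *irrelevant* otherwise. Let $b$ be the absolute difference between the numbers of relevant ones and relevant zeros. Then

$$m(C)=b\,2^{-h}.\tag{3}$$

## III. ANALYSIS

### A. PREPARATION

#### 1) ASSUMPTIONS

The model makes the following assumptions.

1. Inputs are independent and uniform, and there is one action.
2. The GA runs on a fixed schedule and produces one offspring. Covering uses $P_\#=1$, and there is no subsumption.
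3. Rule-variables have their exact values. This is removed for the positive result in Theorem 4.

We make no infinite-population approximation. Throughout, $d$ is sufficiently large, and implied constants are absolute.

#### 2) BASIC INSIGHT

In the absolute scheme with $W>0$, a parent equals $C$ with probability $q(C)\rho(C)$, where

$$\rho(C)=\kappa(C)\,\mathbb E[1_C/W],\qquad q(\rho)=1.\tag{4}$$

The deleted copy equals $C$ with probability $q(C)$. Selection therefore spreads a rule when $\rho(C)>1$. If $W$ is nearly constant, specifying one more bit halves $\mathbb E[1_C/W]$, so it pays only if it doubles $\kappa$.

We will need a form of this observation for arbitrary $W$. For $\sigma>0$ and a set $B$ of inputs, define

$$U=W+\sigma,\qquad u(B)=\mathbb E[1_B/U],\qquad \tilde\rho(C)=\kappa(C)u(C).$$

Let $x^i$ be $x$ with bit $i$ flipped, and let $C^i=\{x^i:x\in C\}$.

**Lemma 1:** For every population, every position $i$, and every set $\Omega$ that is invariant under flipping bit $i$,

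$$\sum_{C:\,i\in S(C)}q(C)\kappa(C)\big[u(C^i\cap\Omega)-u(C\cap\Omega)\big]\ge0.\tag{5}$$

**Proof:** Let $W_i$ be the part of $W$ due to rules that specify $i$. The left side is $\mathbb E[1_\Omega W_i(x)(1/U(x^i)-1/U(x))]$. We have $U(x)-U(x^i)=W_i(x)-W_i(x^i)$. Averaging over the exchange of $x$ and $x^i$ therefore gives

$$\frac12\,\mathbb E\left[1_\Omega\frac{(W_i(x)-W_i(x^i))^2}{U(x)U(x^i)}\right]\ge0.\qquad\square$$

#### 3) GOAL

We call a population *optimal* if $q$ is within total variation distance $d^{-4}$ of the uniform distribution on $\mathcal O$. Our goal is to decide, for each function in (2), whether an optimal population arises in polynomial time.

### B. DERIVATION

#### 1) STAGNATION UNDER THE STANDARD ACCURACY

In this part, the target is the multiplexer, either scheme is used, and

$$\begin{gathered}\kappa=\kappa^{\rm std},\quad 0<\alpha\le1,\quad 0<\epsilon_0\le400,\quad 0\le\nu\le d,\\ N\ge d,\quad \chi,\delta\in[0,1],\quad \mu\le\lambda/d,\quad 1\le\lambda\le c_0k,\end{gathered}\tag{6}$$

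where $c_0=1/2000$. Set

$$K=e^{4\lambda},\quad a=d^{-1/4},\quad L=k^3,\quad w=\lfloor k/4\rfloor,\quad \tau=c_1K^{-2},$$

where $c_1$ is a small absolute constant. Since $K\le d^{1/100}$, both $LaK$ and $L\mu$ are $o(\tau)$.

Let $I$ be either a single position or the set of all positions, and put $A_I=a$ or $A_I=4\lambda$, respectively. Define

$$G(z)=\sum_Cq(C)z^{s(C)},\qquad G_I(z)=\sum_{C\ne\top}q(C)\,|S(C)\cap I|\,z^{s(C)-1}.$$

A population is *dilute* if the following hold.

- (D1) Every rule specifies at most $3L$ positions and fewer than $w$ address bits.
- (D2) $G_I(z)\le A_IG(z)$ for all $I$ and all $z\in[0,1]$.

When $I$ contains all positions, $G_I=G'$. Hence (D2) gives $q(\top)=G(0)\ge1/K$. It also shows that each position is specified by at most a fraction $a$ of the copies.

The initial population is dilute. Let $\mathcal E_t$ be the event that the populations at times $0,\dots,t$ are all dilute.

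**Lemma 2:** The following hold in a dilute population.

(i) Give the copies weights $\gamma_{cl}\in[1,2]$, and let $H(x)=N^{-1}\sum_{cl\ni x}\gamma_{cl}$. If $s(B)\le6L$ and $j\in\{1,-1,-2\}$, then $\mathbb E[H^j\mid B]=(1+o(\tau))\,\mathbb E[H^j]$.

(ii) Every rule has $m\le d^{-2/3}$. All fitness values are within a factor $1+o(\tau)$ of each other, and so are all deletion votes.

**Proof:** We have $H\ge1/K$, and flipping one bit changes $H$ by at most $2a$. Overwriting at most $6L$ bits turns a uniform input into a uniform element of $B$. This changes $H$ by a factor of at most $(1+2aK)^{6L}=1+o(\tau)$, which proves (i).

By (3), $m\le3L2^{w-k}\le d^{-2/3}$. Hence $\epsilon\ge\epsilon_0$, and any two accuracies have ratio at most $(1-d^{-4/3})^{-d}=1+o(\tau)$. This proves (ii) for the absolute scheme. For the shared scheme, apply (i) with weights proportional to $\kappa$ for the fitness, and with unit weights for the votes. No vote is raised for low fitness. $\square$

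In particular, given $x$, each matching copy is selected with probability at most $2K/N$. Each copy is deleted with probability at least $1/(2N)$.

Define $f_{I,z}(C)=|S(C)\cap I|\,z^{s(C)-1}/A_I-z^{s(C)}$, with $f_{I,z}(\top)=-1$. Condition (D2) says that $q(f_{I,z})\le0$. The offspring satisfies this with a margin.

**Lemma 3:** In a dilute population, $o(f_{I,z})\le-\frac32K^{-2}$.

**Proof:** Covering gives the value $-1$, so condition on its absence.

*Selection.* Let $\hat q(C)=q(C)2^{-s(C)}/G(1/2)$. Its generating functions are $\hat G(z)=G(z/2)/G(1/2)$ and $\hat G_I(z)=G_I(z/2)/(2G(1/2))$. Therefore

$$\hat G_I\le\tfrac12A_I\hat G,\qquad \hat G\ge K^{-1/2}.\tag{7}$$

Scale the fitness values to weights in $[1,1+\tau]$. The parents are $(C_1,C_2)$ with probability

$$(1+O(\tau))\,q(C_1)q(C_2)\,\mathbb E[1_{C_1\cap C_2}H^{-2}].$$

By Lemma 2(i), on pairs with disjoint specified positions this is a common constant times $(1+O(\tau))\hat q(C_1)\hat q(C_2)$.

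Given either parent, the other shares a specified position with it with probability at most $6LaK=o(\tau)$. The same holds under $\hat q\otimes\hat q$, because $\hat q\le Kq$. The common constant is thus $1+O(\tau)$, and each parent has law $(1+O(\tau))\hat q$.

*Crossover.* If the parents specify disjoint positions, crossover keeps each of these independently with probability $1/2$. With $\bar z=(1+z)/2$, the generating functions before mutation are

$$G^c(z)=(1-\chi)\hat G(z)+\chi\hat G(\bar z)^2+O(\tau),$$
$$G^c_I(z)=(1-\chi)\hat G_I(z)+\chi\hat G_I(\bar z)\hat G(\bar z)+O(\tau A_I).$$

The second error term uses the conditional bound on shared positions and $\hat G_I(1)\le A_I$. By (7), $G^c_I\le\frac12A_IG^c+O(\tau A_I)$ and $G^c\ge1/K-O(\tau)$.

*Mutation.* Let $Q(z)=(1-\mu+\mu z)^d\ge K^{-1/2}$. At most $6L$ positions are specified before mutation, and one of them mutates with probability $O(L\mu)=o(\tau)$. The generating functions of the offspring therefore satisfy

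$$G^o=QG^c+o(\tau),\qquad G_I^o\le QG^c_I+\mu|I|\,QG^c+o(\tau A_I).$$

Since $\mu|I|\le A_I/4$, we obtain $o(f_{I,z})\le-\frac14K^{-3/2}+O(\tau)$. The claim follows from $K\ge e^4$ when $c_1$ is small. $\square$

**Lemma 4:** The probability that $\mathcal E_{t-1}$ holds, and that the population at time $t$ satisfies (D1) but not (D2), is at most $\exp(-d^{1/3})$.

**Proof:** Fix $I$ and $z$, and let $Z_t$ be the sum of $\min\{f_{I,z},1/a\}$ over all copies. The truncation has no effect under (D1).

In a dilute population, $q(|f_{I,z}|)\le2$, so the deleted copy has mean value $q(f_{I,z})+O(\tau)$. Lemma 3 gives

$$\mathbb E[Z_{t+1}\mid\text{past}]\le(1-1/N)Z_t-K^{-2}.$$

Since $Z_0=-N$, on $\mathcal E_{t-1}$ we have

$$Z_t\le-NK^{-2}+\sum_{j\le t}(1-1/N)^{t-j}\xi_j,$$

where the $\xi_j$ are martingale differences bounded by $4/a$. By Azuma's inequality, the sum exceeds $NK^{-2}/2$ with probability at most $\exp(-Na^2K^{-4}/128)$, and $Na^2K^{-4}\ge d^{0.46}$.

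Take a union bound over $I$ and $z\in\{0,1/d,\dots,1\}$. Under (D1), $|\partial f_{I,z}/\partial z|\le6L/a$. Since $6L/(ad)<K^{-2}/2$, the bounds on the grid imply (D2). $\square$

It remains to show that mutation and crossover do not assemble many address bits in one rule. Put $\ell=\lceil\log_2(64K^2)\rceil$ and $y=a^{1/\ell}$. Note that $\ell\le19\lambda<w$.

**Lemma 5:** The probability that $\mathcal E_t$ holds and the next offspring specifies at least $w$ address bits is at most $2^ky^w$.

**Proof:** For a set $J$ of address positions, let $X(J)$ be the fraction of copies that specify all of $J$. Let $\pi(J)$ be the probability that the offspring does so.

Condition on the set $J_0\subseteq J$ of positions that mutate, and on the crossover mask. The mask splits $J\setminus J_0$ into sets $J'$ and $J''$ that the first and second parents must specify. Two given copies with this property both match $x$ with probability at most $2^{-|J\setminus J_0|}$. In a dilute population, it follows that for $|J|>\ell$,

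$$\pi(J)\le\frac1{16}\sum_{J_0\subseteq J}(2\mu)^{|J_0|}\,\mathbb E_{\rm mask}[X(J')X(J'')],\tag{8}$$

where we used $4K^22^{-|J|}\le1/16$.

Let $\mathcal J=(J_1,\dots,J_j)$ be a tuple of disjoint nonempty sets of address positions, with total size $|\mathcal J|$. Let $Y_t(\mathcal J)$ be $N^{-j}$ times the number of tuples of distinct copies whose $i$th member specifies $J_i$ for every $i$. The empty tuple has $Y_t=1$. We claim that

$$\mathbb E[Y_t(\mathcal J);\mathcal E_t]\le y^{|\mathcal J|}.\tag{9}$$

This holds at $t=0$. Assume it at time $t$, and prove it at time $t+1$ by induction on $j$.

If some $|J_i|\le\ell$, then on $\mathcal E_{t+1}$ we have $Y_{t+1}(\mathcal J)\le a\,Y_{t+1}(\mathcal J\setminus J_i)$. This suffices because $a\le y^{|J_i|}$.

Otherwise, count the old tuples that survive and the tuples that contain the offspring. On $\mathcal E_t$,

$$\mathbb E[Y_{t+1}(\mathcal J)\mid\text{past}]\le\Big(1-\frac j{2N}\Big)Y_t(\mathcal J)+\frac1N\sum_i\pi(J_i)Y_t(\mathcal J\setminus J_i).\tag{10}$$

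Insert (8), and expand $X(J')X(J'')Y_t(\mathcal J\setminus J_i)$ according to which copies coincide. The pattern without coincidences is a value of $Y_t$. There are at most $(k+1)^2\le N$ other patterns, each at most $1/N$ times a value of $Y_t$ in which some sets are merged. All these tuples have total size $|\mathcal J|-|J_0|$. By (9),

$$\mathbb E[\pi(J_i)Y_t(\mathcal J\setminus J_i);\mathcal E_t]\le\tfrac18(1+2\mu/y)^k\,y^{|\mathcal J|}\le\tfrac14y^{|\mathcal J|},\tag{11}$$

since $y\ge a$. Together with (10), this proves (9).

Finally, apply (11) to each single set of size $w$, and take a union bound. $\square$

**Theorem 1:** Assume (6), and let $T=d^{c_0k/\lambda}$. In either scheme, with probability at least $1-1/T$, every rule that appears in the first $T$ steps satisfies $|\phi-1/2|\le d^{-2/3}$. In particular, for $\mu=O(1/d)$, the population remains at chance level for $d^{\Omega(\log d)}$ steps.

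**Proof:** In a dilute population, a parent specifies more than $L$ positions with probability at most $2K2^{-L}$. More than $L$ positions mutate with probability at most $(e\lambda/L)^L\le2^{-L}$. By Lemmas 4 and 5, the population first ceases to be dilute at a given step with probability at most

$$5K2^{-L}+\exp(-d^{1/3})+2^ky^w.$$

Since $y^w\le d^{-k/(380\lambda)}$ and $k/\lambda\ge2000$, this is at most $T^{-2}$. Sum over the steps and apply Lemma 2(ii). $\square$

The proof only needs the ratios in Lemma 2(ii) to be at most $1+\tau$. The theorem therefore survives if an adversary multiplies each fitness and vote by a factor in $[1,1+\tau/2]$ before every step. Subsumption would also change nothing, since no rule has $\epsilon<\epsilon_0$.

#### 2) CONVERGENCE TO A LOCAL EQUILIBRIUM

In this part, the target is any Boolean function, and $\kappa$ is any function from conditions to $[\kappa_{\min},1]$. Choose $1\le R\le d$ and $0<\eta\le\min\{\kappa_{\min},1/d\}$. We use the absolute scheme with

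$$\chi=0,\quad\delta=\eta^{30},\quad\mu=\delta/d,\quad N\ge\eta^{-c_2R},\quad T\ge N\eta^{-c_2},\tag{12}$$

where $c_2$ is a large absolute constant. Take $\sigma=\eta^4$ in the definition of $u$.

A condition $B$ is a *neighbor* of $C$ if $B\cap C\ne\emptyset$ and $|S(B)\triangle S(C)|\le R$. It need not be present in the population. A rule $C$ is *settled* if $|\tilde\rho(C)-1|\le\eta$ and every neighbor $B$ has $\tilde\rho(B)\le1+\eta$.

**Theorem 2:** Assume (12), and let $t$ be uniform on $\{0,\dots,T-1\}$. With probability at least $1-\eta$, the population at time $t$ has both of the following properties.

(i) Every condition $B$ with $s(B)\le R$ has $\tilde\rho(B)\le1+\eta$. In particular, $u(\top)\le2/\kappa_{\min}$.

(ii) All but a fraction $\eta$ of the copies are settled.

**Proof:** We use two potentials. The first shows that the population changes slowly at most times. The second shows that a slowly changing population can rarely be invaded.

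Call a time *good* if $q(\top)\ge\delta/2$. Condition on which of the $N$ slots is replaced at each step. Each slot either holds its initial $\top$ or was last filled at a step with its own independent covering coin. By the Chernoff bound, a time is not good with probability at most $e^{-\delta N/8}$. Both potentials have range at most $N$, so such times contribute at most $N^2e^{-\delta N/8}\le\delta$ to the averages below.

At a good time, put $V=q((\rho-1)^2)$. A step without covering or mutation copies its parent, so

$$o\ge(1-2\delta)\,q\rho,\qquad \|o-q\|_1\le\sqrt V+4\delta.\tag{13}$$

*First potential.* Let $\omega=\delta\eta/4$ and $\Phi=\mathbb E_x\ln\max\{W,\omega\}$. At a good time, $W\ge2\omega$, and one step changes $W$ by at most $1/N\le\omega$. Taylor's theorem and (13) give

$$N\,\mathbb E[\Delta\Phi\mid\text{past}]\ge o(\rho)-1-\frac1{N\omega^2}\ge\frac V2-3\delta.$$

Average over $t<T$. The left side telescopes, and hence

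$$\mathbb E[V;\text{good}]=O(\delta).\tag{14}$$

*Second potential.* Let $\xi=\delta^2(\mu/2)^R$ and $M=2\ln(4/\xi)$. Then $M\le\eta^{-2}$ and $e^M=\eta^{-O(R)}$. Let $\zeta(z)=3z^2-2z^3$ on $[0,1]$, extended by 0 to the left and by 1 to the right. Define

$$\psi(C)=\exp\Big(M\zeta\Big(\frac{\tilde\rho(C)-1}{\eta}\Big)\Big),\qquad\Psi=q(\psi)\in[1,e^M].$$

When frequency is moved from one rule to another at unit speed, the first two derivatives of $\tilde\rho(C)$ are bounded by $\sigma^{-2}$ and $2\sigma^{-3}$. The derivative of $\ln\psi(C)$ is thus bounded by $\Lambda=2M\eta^{-9}$. The derivative of $\ln\Psi$ is Lipschitz with constant $O(\Lambda^2e^{2M})$, which is at most $\delta N$. Since the mean change of $q$ is $(o-q)/N$,

$$N\,\mathbb E[\Delta\ln\Psi\mid\text{past}]\ge\Gamma-\Lambda\|o-q\|_1-\delta,\qquad \Gamma=\frac{o(\psi)}\Psi-1.\tag{15}$$

Now $\psi(C)>1$ implies $\rho(C)\ge\tilde\rho(C)>1$, so $(\rho-1)(\psi-1)\ge0$ for every rule. By (4) and (13),

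$$\Gamma\ge\frac{q((\rho-1)(\psi-1))}{2\Psi}-2\delta\ge-2\delta.\tag{16}$$

Call the population *invadable* if the offspring has $\tilde\rho\ge1+\eta$ with probability at least $\xi$. We claim that $\Gamma\ge\eta/16-2\delta$ in this case.

- If $\Psi\le2e^{M/2}$, then $o(\psi)\ge\xi e^M=4e^{M/2}$, so $\Gamma\ge1$.
- Otherwise, the rules with $\psi\ge e^{M/2}$ contribute at least half of $\Psi$. They have $\rho-1\ge\eta/2$ and $\psi-1\ge\psi/2$, and (16) gives the claim.

Averaging (15) over time, and using (13) and (14), yields

$$\Pr(\text{good and invadable})=O(\Lambda\sqrt\delta/\eta)=O(\eta^3).$$

With (14) and Markov's inequality, it follows that with probability at least $1-\eta$ the time is good, $V\le\eta^6$, and the population is not invadable. Assume these three facts.

*Conclusion.* Let $B$ be a neighbor of $C$. Since $W\le1$, the probability that the parent is $C$ and the offspring is $B$ is at least

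$$\tfrac12\eta\,q(C)v(C)(\mu/2)^R.\tag{17}$$

For $C=\top$ this exceeds $\xi$, which proves (i).

Next, $q(\rho-\tilde\rho)=\sigma u(\top)\le2\eta^3$, so $q(|\tilde\rho-1|)\le3\eta^3$. All but a fraction $3\eta^2$ of the copies therefore have $|\tilde\rho-1|\le\eta$. These copies have $v(C)\ge\sigma\tilde\rho(C)\ge\sigma/2$. By (17), those among them that are not settled have total frequency at most $4\delta^2/\eta^5$. This proves (ii). $\square$

**Corollary 1:** Suppose that the target is a decision tree of depth at most $R$, that $\kappa=1$ on accurate rules, and that $\kappa\le2^{-R-2}$ on all other rules. In the setting of Theorem 2, with probability at least $1-\eta$, the classification error is at most $2^{R+2}\eta$.

**Proof:** Applying (i) to the leaves gives $u(\top)\le2^R(1+\eta)$. An inaccurate rule then has $\tilde\rho\le(1+\eta)/4$ and is not settled. By (ii), inaccurate rules contribute at most $\eta$ to $W(x)$. An error thus requires $U(x)\le3\eta$, which has probability at most $3\eta\,u(\top)$. $\square$

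For the multiplexer, take $R=k+1$, $\epsilon_0=500\cdot2^{-k}$, $\alpha=2^{-k-3}$, $\nu=5$, and $\eta=2^{-6k-3}$. The standard accuracy function then reaches vanishing error with $N,T=d^{O(\log d)}$. Hence the bound $d^{\Omega(\log d)}$ in Theorem 1 is tight up to the constant in the exponent.

#### 3) OPTIMALITY UNDER THE LINEAR ACCURACY

Corollary 1 relies on mutations that create an entire optimal rule at once. With the linear accuracy function, mutations of bounded size suffice. We return to the multiplexer and set

$$\kappa=\kappa^{\rm lin},\qquad\kappa_{\min}=4^{-k-1},\qquad R=10,\qquad\eta=d^{-15}.\tag{18}$$

Call a rule *clean* if it is settled and accurate, has no irrelevant bits, and has $h\le2$.

**Lemma 6:** Under (18), if properties (i) and (ii) of Theorem 2 hold, then all but a fraction $O(d^2\eta)$ of the copies are clean.

**Proof:** For a data position $i$, let $\Omega_i$ be the set of inputs whose address is not $i$. For a rule $C$ with $D$ specified data bits, define

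$$C^+=C\cup\bigcup_i(C^i\cap\Omega_i),\qquad\Delta(C)=\kappa(C)\big[D\,u(C)-u(C^+)\big].$$

The union runs over the specified data bits and is disjoint. Each input lies outside exactly one $\Omega_i$, so $\sum_iu(C\cap\Omega_i)\ge(D-1)u(C)$. Summing Lemma 1 over all data positions gives

$$q(\Delta)\le0.\tag{19}$$

Every rule has $\Delta\ge-u(\top)\ge-8d^2$. We now bound $\Delta$ for a settled rule $C$.

The relevant bits of $C$ all have the same value. Otherwise, erase one of the minority value (either value in a tie). This enlarges the subcube and multiplies $\kappa$ by at least $1+2/d$, giving a neighbor with $\tilde\rho>1+\eta$.

There is at least one relevant bit. Otherwise, split $C$ on a reachable data bit. The two halves are neighbors with $\kappa\ge4\kappa_{\min}=4\kappa(C)$, so $\tilde\rho(C)\le(1+\eta)/2$.

Thus $C$ has $b\ge1$ relevant bits, and $\kappa(C)=b^24^{-h}$. Erasing an irrelevant bit $i$ preserves $\kappa$, so $\kappa(C)u(C^i)\le2\eta$. The irrelevant bits therefore contribute $O(d\eta)$ to $\kappa(C)u(C^+)$. There are three cases.

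*Case $b\ge5$.* Erasing a relevant bit $i$ gives $\kappa(C)u(C^i)\le(b/(b-1))^2-1+O(\eta)$. Hence

$$\kappa(C)u(C^+)\le1+\frac{b(2b-1)}{(b-1)^2}+O(d\eta)\le\frac{61}{16}+O(d\eta).$$

Since $D\ge5$, we have $\Delta(C)\ge1$.

*Case $b\le4$ and $h\ge6$.* Split $C$ on six address bits. Split each part that has no relevant bit once more, on a reachable data bit. This partitions $C$ into at most 128 neighbors, each with $\kappa\ge4^{6-h}$. Then

$$\tilde\rho(C)\le16\cdot4^{-h}\cdot128\cdot4^{h-6}(1+\eta)=(1+\eta)/2,$$

so this case cannot occur.

*Case $b\le4$ and $h\le5$.* For each reachable address and each value that its data bit can take in $C$, form the rule that specifies this address, this value, and the irrelevant bits of $C$. These $2^{h+1}-b$ rules are accurate neighbors of $C$, so each has $u\le1+\eta$. Together they cover $C$ and all sets $C^i\cap\Omega_i$ with $i$ relevant. With $m=b2^{-h}$,

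$$\kappa(C)u(C^+)\le m^2(2^{h+1}-b)+O(d\eta)=b-b(1-m)^2+O(d\eta).$$

Therefore $\Delta(C)\ge(D-b)+b(1-m)^2-O(d\eta)$. This is at least $2^{-11}$ unless $D=b$ and $m=1$. In that event $2^h=b\le4$, so $C$ is clean.

In summary, clean rules have $\Delta\ge-O(d\eta)$, and all other settled rules have $\Delta\ge2^{-11}$. The unsettled rules have frequency at most $\eta$. The claim follows from (19). $\square$

**Theorem 3:** Assume (12) and (18), with $N$ and $T$ the smallest admissible integers, so that both are polynomial in $d$. With probability at least $1-d^{-15}$, the population at a uniformly random time $t<T$ is optimal and classifies all $2^d$ inputs correctly.

**Proof:** Assume the conclusions of Theorem 2 and Lemma 6.

Every $B\in\mathcal O$ meets a clean rule. Otherwise $U=O(d^2\eta)$ on $B$, and $u(B)=\Omega(d^{12})$ contradicts $u(\top)\le8d^2$. As $B$ is a neighbor of that clean rule, $u(B)\le1+\eta$.

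Let $Z=2^{k+1}U$. Since $\mathcal O$ partitions the inputs, $\mathbb E[1/Z]\le1+\eta$. A clean rule has volume $2^{h-k-2^h}$, which is $2^{-k-1}$ or $2^{-k-2}$. Thus $\mathbb EZ\le1+O(d^3\eta)$. It follows that $\mathbb E[(Z-1)^2/Z]=O(d^{-12})$, and the Cauchy–Schwarz inequality gives

$$\mathbb E|Z-1|=O(d^{-6}).\tag{20}$$

For an input with address $j$, let $g(x)=\sum_{j'}(-1)^{x_j+x_{j'}}$, where $j'$ runs over the $k$ addresses at Hamming distance one from $j$. Then $\mathbb Eg=0$, $|g|\le k$, and $\mathbb E[g\mid C]=h$ for every clean rule $C$. By (20),

$$\tfrac12\,q(\{C\text{ clean},\ h\ge1\})-O(kd^3\eta)\le\mathbb E[gZ]=O(kd^{-6}).$$

Clean rules with $h=0$ belong to $\mathcal O$. The total frequency outside $\mathcal O$ is therefore $O(kd^{-6})$.

Consequently, $U=q(B)+O(kd^{-6})$ on each $B\in\mathcal O$. By (20), $q(B)=2^{-k-1}+O(kd^{-6})$, so the population is optimal. At every input, the matching member of $\mathcal O$ outweighs all other rules together. $\square$

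We finally remove the assumption of exact rule-variables. In the *learning system*, $\theta$ independent training inputs are presented before each step. Each matching copy applies (1) and

$$F_n=F_{n-1}+\beta\big(\kappa^{\rm lin}(\epsilon_n)-F_{n-1}\big).$$

Selection and classification use these learned values. Initial and inherited values may be arbitrary, with $p,\epsilon\in[0,1000]$ and $F\in[\kappa_{\min},1]$.

**Theorem 4:** There are values of $\theta$ and $1/\beta$, polynomial in $d$, for which the conclusion of Theorem 3 holds for the learning system with probability $1-O(1/d)$. The population is evaluated after its training inputs.

**Proof:** Let $v_0=1/(dNT)$, $\beta=(v_0\kappa_{\min})^2$, and $\theta=\lceil6/(v_0\beta^2)\rceil$. Rescale the rewards to $\{0,1\}$, and consider one copy during one training phase. Its rewards are independent with mean $\phi$.

An exponentially weighted average, with rate $\beta$, of martingale differences bounded by 1 has second moment at most $\beta$. Hence $\mathbb E|p_n-\phi|=O(\sqrt\beta)$ for $n\ge\beta^{-2}$.

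The conditional mean of $|r-p_{n-1}|$ differs from $2\phi(1-\phi)$ by at most $|p_{n-1}-\phi|$. The same argument gives $\mathbb E|\epsilon_n-2\phi(1-\phi)|=O(\sqrt\beta)$ for $n\ge2\beta^{-2}$. Since $\kappa^{\rm lin}$ is Lipschitz, $\mathbb E|F_n-\kappa(C)|=O(\sqrt\beta)$ for $n\ge3\beta^{-2}$.

By Chebyshev's inequality, a copy with $v(C)\ge v_0$ receives at least $3\beta^{-2}$ updates except with probability $O(\beta^2)$. Any other copy matches the next GA input with probability less than $v_0$.

Given that input, the learned and exact selection laws differ in total variation by at most $\sum|F-\kappa|/\kappa_{\min}$, summed over the matching copies. The two systems can thus be coupled so that they separate at each step with probability $O(Nv_0)$. They have the same populations for all $T$ steps with probability $1-O(1/d)$.

At the chosen time, Markov's inequality shows that, except with probability $O(N\sqrt\beta)$, every copy of a rule in $\mathcal O$ has $F\ge1/2$ and $|p-\phi|\le1/4$. These copies then decide the class of every input. $\square$

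### C. NUMERICAL EXPLANATION

Consider the 135-bit multiplexer and a rule with one relevant data bit. Each further address bit that keeps this bit relevant doubles $m$ and halves $v$. When $W$ is constant, (4) shows that the reproduction rate is proportional to $v\kappa$. Table 1 lists the factor by which this product changes.

**TABLE 1.** Factor by which $v\kappa$ changes when one more address bit is specified ($k=7$).

| Address bits already specified | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Classification accuracy before the change | 0.504 | 0.508 | 0.516 | 0.531 | 0.563 | 0.625 |
| $\kappa^{\rm std}$ with $\nu=5$ | 0.500 | 0.502 | 0.507 | 0.530 | 0.638 | 1.526 |
| $\kappa^{\rm lin}$ | 2 | 2 | 2 | 2 | 2 | 2 |

Under the standard function, each of the first five improvements raises the fitness but lowers the reproduction rate. The number of such improvements grows with $k$. Under the linear function, every improvement doubles the reproduction rate.

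## IV. DISCUSSION

Sugawara and Nakata proposed that faster recognition of superiority among low-quality rules is crucial for scalability [6]. Theorem 1 confirms that these rules are the bottleneck. It also shows that, under roulette-wheel selection, even immediate recognition does not remove it. The standard function measures the distance from a perfect rule, and this distance barely changes when $m$ doubles from $1/d$ to $2/d$. The linear function measures the distance from a useless rule, and it quadruples.

The parameters of Theorem 3 satisfy the conditions on $N$, $\chi$, $\delta$, and $\mu$ in (6). Changing only the accuracy function therefore moves one system from $d^{\Omega(\log d)}$ steps to polynomially many.

Theorem 1 gives a superpolynomial bound whenever $\mu=o(\log d/d)$. Much larger mutation rates fail for a simpler reason. If $2(k+1)/d\le\mu\le1/2$, mutation leaves each position specified independently with probability at least $\mu$. By the Chernoff bound, an offspring lies in $\mathcal O$ with probability at most $e^{-\mu d/8}$. This is superpolynomially small when $\mu d/\log d\to\infty$. We have not settled the remaining window $\mu=\Theta(\log d/d)$.

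The results have three further limits.

- They concern the model of Section II, not every detail of [2].
- The lower bound does not cover tournament selection [11] or the large fluctuations of fitness under a constant learning rate.
- The bounds are asymptotic. The polynomial in Theorem 3 has high degree, and (12) is not a practical recommendation.

## V. CONCLUSION

We proved lower and upper runtime bounds for the niche GA of XCS on the multiplexer. With the standard accuracy function and mutation rate $O(1/d)$, stepwise improvement stalls for $d^{\Omega(\log d)}$ steps even when fitness is exact, and this bound is tight. With a fitness that is linear in the prediction error, the optimal rule set evolves from polynomially many random examples. A correct ordering of rules is therefore insufficient for efficient evolution: the fitness ratios among nearly useless rules also matter.

Theorem 2 applies to every Boolean target and reduces an upper bound on the runtime to a static question about local equilibria. Natural next steps are to answer that question for other function classes, to analyze tournament selection, and to close the remaining window of mutation rates.
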